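# Best Arm Identification in Combinatorial Semi-bandits beyond Gaussian Rewards: Exact Constant, Tight Remainder, Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider finding, with confidence $1-\delta$, the best action of a combinatorial semi-bandit with $K$ arms and actions of size at most $D$. We give an algorithm, Optimistic Budgeted Sampling (`OBS`), with expected sample complexity
$$(1+\epsilon)\,T^\star\ln(1/\delta)+\tilde O\big((DT^\star+K)/\epsilon\big),$$
where $T^\star$ is the characteristic time in the instance-specific lower bound. The rewards may be arbitrary distributions on $[0,1]$, or Gaussian with known or unknown variances. For bounded rewards, the term $DT^\star/\epsilon$ is optimal up to logarithms. `OBS` runs in polynomial time on paths, flows, bipartite matchings and matroid intersections, and its number of oracle calls is polynomial in $\ln\ln(1/\delta)$. The theorem of Tzeng, Wang, Proutiere and Lu concerns unit-variance Gaussian rewards and has a remainder of order $K^{16}D^{30}\|\mu\|_\infty^{20}(T^\star/\epsilon)^{10}$. It assumes only a linear maximization oracle. We identify an error in its proof, and show that a stronger assumption is necessary unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

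## 1 Introduction

In pure exploration, a change of measure turns the cost of learning into the value of a max-min problem. A learner hoping to attain this value faces two obstacles. The problem depends on unknown distributions, and estimating them may cost far more than the value itself. The problem may also have exponentially many constraints. This paper addresses both obstacles for combinatorial semi-bandits, including when the rewards have no parametric form.

**Best arm identification in combinatorial semi-bandits.** Arm $k\in[K]$ has an unknown law $\nu_k\in\mathcal D$ with mean $\mu_k$. In each round the learner plays an action $x\in\mathcal X\subset\{0,1\}^K$ and sees one sample from every arm of $x$. All samples are independent. The class $\mathcal D$ is one of the following:

- **(G)** Gaussian laws with unit variance;
- **(V)** Gaussian laws with arbitrary positive variance;
- **(B)** all laws on $[0,1]$.

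The best action $i^\star=\arg\max_{x\in\mathcal X}\langle\mu,x\rangle$ is assumed unique. The learner stops after $\tau$ rounds and outputs $\hat\imath$. It is $\delta$-PAC if $\mathbb P[\hat\imath\ne i^\star]\le\delta$ on every instance. We write $L=\ln(1/\delta)$ and $D=\max_{x\in\mathcal X}\|x\|_1$.

**The sample complexity lower-bound problem.** Let $I=\mathbb R$ in models (G) and (V), and $I=(0,1)$ in model (B). Define
$$d(P,m)=\inf\{\mathrm{KL}(P,P'):P'\in\mathcal D\text{ has mean }m\},\qquad d_k=d(\nu_k,\cdot).$$
We identify actions with sets of arms, and write $\oplus$ for symmetric difference. A *challenger* of $i\in\mathcal X$ is a pair $(x,\lambda)\in\mathcal X\times\bar I^K$ with $x\ne i$ and $\langle\lambda,x-i\rangle\ge0$. With $\Sigma=\mathrm{conv}(\mathcal X)$, set
$$\frac1{T^\star}=\max_{\omega\in\Sigma}F(\omega),\qquad F(\omega)=\inf_{(x,\lambda)}\sum_{k\in x\oplus i^\star}\omega_kd_k(\lambda_k),\tag{1}$$
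where the infimum is over challengers of $i^\star$ with $\lambda\in I^K$. Every $\delta$-PAC learner has $\mathbb E[\tau]\ge T^\star\mathsf{kl}(\delta,1-\delta)$, where $\mathsf{kl}$ is the Bernoulli divergence [KCG16, GK16, JMKK21]. Allowing ties in (1) changes nothing, since a small perturbation breaks them. For Bernoulli arms, $d_k(m)=\mathsf{kl}(\mu_k,m)$, so optimality in model (B) includes optimality for Bernoulli rewards.

**The `TEST` algorithm.** Tzeng, Wang, Proutiere and Lu [TWPL23] proposed to evaluate $F$ in model (G) with a linear maximization (`LM`) oracle alone. Section 2.2 explains why this fails. Our subroutine instead splits a divergence budget among the arms of a challenger. It sees the rewards only through one-arm confidence bounds. In particular, it does not need $d_k$ to be convex, and $d_k$ is not convex in model (V).

**Theorem 1** (informal; see Theorem 3 and Proposition 2). *Suppose optimality in $\mathcal X$ is characterized by the absence of improving cycles. Then the optimistic empirical version of (1) can be solved within a factor $1+\epsilon$ in time polynomial in $K$ and $1/\epsilon$, up to logarithmic factors.*

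**The Optimistic Budgeted Sampling (`OBS`) algorithm.** `OBS` selects a candidate using upper confidence bounds. It then samples from an optimistic allocation designed to verify that candidate.

**Theorem 2** (informal; see Theorems 4 and 5). *In all three models, `OBS` is $\delta$-PAC and*
$$\mathbb E[\tau]\le(1+\epsilon)T^\star L+\tilde O\big((DT^\star+K)/\epsilon\big),$$
*with a remainder independent of $\delta$. In model (B), the term $DT^\star/\epsilon$ is unavoidable.*

| | Stated in [TWPL23, Theorem 4] | This paper |
|---|---|---|
| Rewards | (G) | (G), (V), (B) |
| Remainder at constant $(1+\epsilon)T^\star$ | includes $K^{16}D^{30}\lVert\mu\rVert_\infty^{20}(T^\star/\epsilon)^{10}$ | $\tilde O((DT^\star+K)/\epsilon)$ |
| Oracle calls as $\delta\to0$ | $O(L^{10.75})$ | $\mathrm{poly}(\ln L)$ |
| Requirement for polynomial time | `LM` oracle (insufficient by Proposition 1) | Assumption 2, or Assumption 3 in (G) and (B) |

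## 2 Preliminaries

Let $N_k$ be the current number of samples of arm $k$. We regard each arm as holding an i.i.d. sequence that is revealed in order. The letter $C$ denotes absolute constants, and $\triangle_{\min}=\min_{x\ne i^\star}\langle\mu,i^\star-x\rangle$.

### 2.1 Estimating the lower-bound problem

Let $\hat P_{k,n}$ be the maximum likelihood estimate of $\nu_k$ from its first $n\ge3$ samples. In model (B), this is the empirical law. Put
$$\hat d_{k,n}=d(\hat P_{k,n},\cdot)\ \text{ in (B)},\qquad \hat d_{k,n}=(1-2/n)\,d(\hat P_{k,n},\cdot)\ \text{ in (G) and (V)}.$$
The nonempty sublevel sets of $\hat d_{k,n}$ are compact intervals. We call their endpoints *confidence bounds*. The next two lemmas, proved in Appendix A, contain the properties of the reward models used in the analysis.

**Lemma 1.** *(a) $\mathbb E\exp(n\hat d_{k,n}(\mu_k))\le n+1$.*

*(b) Let $\rho\in(0,1/2]$, $\ell\ge\max\{6,\ln(n+1)\}$ and $n\ge\max\{25\ell,4/\rho\}$. With probability at least $1-4e^{-\ell}$,*
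$$|\hat d_{k,n}(m)-d_k(m)|\le\rho\,d_k(m)+\frac{4\ell^2}{\rho n}.\tag{2}$$
*In (G) and (V), this holds simultaneously for all $m\in\mathbb R$. In (B), it holds for each fixed $m\in[e^{-\ell},1-e^{-\ell}]$.*

Challengers can be moved away from the boundary of $[0,1]$ at little cost.

**Lemma 2.** *In model (B), let $(x,\lambda)$ be a challenger of $i$ with $x\not\subseteq i$, and let $\xi\in(0,1]$. Take any $z$ with $z_k\in[\frac12,\frac34]$ on $x\setminus i$ and $z_k\in[\frac1{8K},\frac1{4K}]$ elsewhere. Then $\lambda'=(1-\xi)\lambda+\xi z$ satisfies $\langle\lambda',x-i\rangle\ge\xi/4$. Moreover, for all $k$ and all $P\in\mathcal D$,*
$$d(P,\lambda'_k)\le d(P,\lambda_k)+\xi\ln(8K).$$

### 2.2 The oracles

The following assumption of [TWPL23] is in force throughout.

**Assumption 1.** *A polynomial-time oracle $\mathtt{LM}(v)$ returns a maximizer of $\langle v,x\rangle$ over $\mathcal X$. No action contains another, every arm lies in some action, and $|\mathcal X|\ge2$.*

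A *sweep* plays the $K$ actions $\mathtt{LM}(e_1),\dots,\mathtt{LM}(e_K)$, where the $e_k$ are the unit vectors. Their average $\omega^0\in\Sigma$ has all coordinates at least $1/K$.

Assumption 1 suffices for our sample complexity bound. It does not suffice for polynomial time.

**Proposition 1.** *There is an explicit family of action sets satisfying Assumption 1 with the following property. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no $\delta$-PAC algorithm for this family in model (G) has both*
$$\mathbb E[\tau]\le(1+\epsilon)T^\star L+\mathrm{poly}(K,\epsilon^{-1},\|\mu\|_\infty,\triangle_{\min}^{-1})$$
*and expected running time polynomial in these four quantities and $L$.*

Thus [TWPL23, Theorem 4] cannot provide a polynomial-time algorithm in its stated generality, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The error is in their Lemma 3. That lemma applies a Follow-the-Perturbed-Leader regret bound against an opponent who sees the current perturbed action. Appendix E proves Proposition 1 and gives a three-action counterexample to the lemma.

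We use either of two structural assumptions instead.

**Assumption 2** (cycle criterion). *For each $i\in\mathcal X$, one can build in time $\mathrm{poly}(K)$ a digraph $G_i$ in which some arcs are labelled by arms and no simple cycle repeats a label. For every $v\in\mathbb R^K$, some action has $\sum_{k\in x\oplus i}v_k>0$ if and only if the labels of some simple cycle have positive total $v$-weight.*

**Assumption 3** (exact weights). *Given $w\in\mathbb Z^K$ and $z\in\mathbb Z$, a randomized algorithm running in time $\mathrm{poly}(K,\|w\|_\infty)$ finds an action with $\langle w,x\rangle=z$ with probability at least $1/2$, whenever one exists.*

Appendix B verifies Assumption 2 for integer flows, common bases of two matroids, and decision diagrams. These cover the examples in [TWPL23]: $m$-sets, spanning forests, matroid bases, paths in acyclic graphs and bipartite matchings. We take matchings of a prescribed size, because linear maximization over inclusion-wise maximal matchings is NP-hard [YG80]. Assumption 3 holds for perfect matchings in general graphs [MVV87].

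We count arithmetic operations on real numbers. Computing a confidence bound is treated as a primitive. It has a closed form in (G) and (V), and is an empirical KL-UCB index computation in (B).

## 3 Solving the lower-bound problem: the `TEST` and `DESIGN` algorithms

Fix $\epsilon\in(0,1/100]$, a candidate $i$, the current data, and a bonus $b\ge1$. For $\omega\ge0$, define
$$g_k(m)=\hat d_{k,N_k}(m)+\frac b{N_k},\qquad U(\omega)=\inf_{(x,\lambda)}\sum_{k\in x\oplus i}\omega_kg_k(\lambda_k).\tag{3}$$
The infimum is over all challengers of $i$, with $0\cdot\infty=0$. We call the sum the *cost* of the challenger. The function $U$ is nondecreasing and positively homogeneous.

Each challenger pays the bonus on at most $2D$ arms. This is why the remainder will involve $DT^\star$ rather than $KT^\star$.

### 3.1 Discretizing the budget

Given $\omega>0$ and $\theta>0$, put $q=\epsilon\theta/(2D)$, $Q=\lfloor2D/\epsilon\rfloor+2D$ and $s_k=1-2i_k$. For each *level* $a\in[Q]$, let
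$$v_k(a)=\max\{s_km:\omega_kg_k(m)\le aq\},\qquad\max\emptyset=-\infty.$$
The *budgeted problem* asks for $a\in\{0,\dots,Q\}^K$ such that $\|a\|_1\le Q$ and, for some action $x\ne i$,
$$a_k\ge1\ \text{ on }x\oplus i,\qquad\sum_{k\in x\oplus i}v_k(a_k)\ge0.\tag{4}$$
If there is no solution, $\mathtt{TEST}(\omega,\theta)$ returns `CLEAR`. Otherwise it finds one and returns the vector $h$ with $h_k=a_kq/\omega_k$. For an arbitrary action set, this can be done by enumeration.

**Theorem 3.** *(a) If `TEST` returns `CLEAR`, then $U(\omega)\ge\theta$.*

*(b) If it returns $h$, then $h\ge0$ and $\langle\omega,h\rangle\le(1+\epsilon)\theta$. Moreover, some challenger $(x,\lambda)$ has $g_k(\lambda_k)\le h_k$ on $x\oplus i$. In particular, $U(\cdot)\le\langle\cdot,h\rangle$.*

*(c) Under Assumption 2, `TEST` uses $O(KD/\epsilon)$ confidence bounds and $\mathrm{poly}(K,1/\epsilon)$ operations.*

### 3.2 Optimizing the allocation with no regret

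By Theorem 3, `TEST` is an approximate separation oracle for $U$. Feeding its outputs to a no-regret learner on $\Sigma$ gives the following result. Both proofs are in Appendix B.

**Proposition 2.** *Given $\bar\theta\ge\max\{1,\sup_\Sigma U\}$, a procedure $\mathtt{DESIGN}(\bar\theta)$ returns an explicit mixture of actions $\omega\in\Sigma$ with $(1+7\epsilon)U(\omega)\ge\sup_\Sigma U$. With $R=\ln(K\|N\|_\infty\bar\theta)$, it makes $O(K^3\epsilon^{-5}R)$ calls to `TEST` and $O(K^6\epsilon^{-9}R)$ calls to `LM`.*

## 4 The Optimistic Budgeted Sampling (`OBS`) algorithm

### 4.1 The algorithm

`OBS` works in batches. Its clock $t$ advances only in rounds outside sweeps. The vector $W$ accumulates the sampling probabilities of those rounds.

---

**Algorithm 1:** $\mathtt{OBS}(\epsilon,\delta)$

**Initialization:** $t\leftarrow t_1=\lceil K/\epsilon\rceil$ and $W\leftarrow(1,\dots,1)$.

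**Repeat:**

1. Set $\ell=16\ln t$, $b=5\ell^2/\epsilon$ and $\beta=L+3Db$. Sweep until $\lceil\ell/\epsilon\rceil+1$ sweeps have been made in total.
2. Set $u_k=\max\{m:N_k\hat d_{k,N_k}(m)\le\ell\}$ and $i=\mathtt{LM}(u)$. Define $U$ by (3).
3. If $\mathtt{TEST}(N,\beta)$ returns `CLEAR`, stop and output $i$.
4. Set $\omega=\mathtt{DESIGN}(2\beta)$ and $p=(1-\epsilon)\omega+\epsilon i$.
5. Set $n=\min\{\lceil\epsilon t\rceil,\ \min_{k:p_k>0}\lceil W_k/p_k\rceil\}$. Play $n$ independent actions from the mixture $p$. Update $W\leftarrow W+np$ and $t\leftarrow t+n$.

---

The input to `DESIGN` is valid. Indeed, if step 3 does not stop, then $\sup_\Sigma U\le U(N)\le2\beta$.

### 4.2 Non-asymptotic performance analysis of `OBS`

**Theorem 4.** *Consider model (G), (V) or (B) under Assumption 1. Let $\delta\in(0,1)$, $\epsilon\in(0,1/100]$ and $\Lambda=\ln(K(1+T^\star)/\epsilon)$.*

*(i) `OBS` stops almost surely and is $\delta$-PAC.*

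*(ii) Its sample complexity satisfies*
$$\mathbb E[\tau]\le(1+21\epsilon)\,T^\star\ln\frac1\delta+\frac C\epsilon\big(DT^\star\Lambda^3+K\Lambda\big).$$

*(iii) The expected number of calls to `LM` and `TEST` is $O\big(K^7\epsilon^{-10}(\Lambda+\ln(1+L))^2\big)$. Under Assumption 2, each call takes $\mathrm{poly}(K,1/\epsilon)$ operations.*

*(iv) Under Assumption 3, in models (G) and (B), a randomized `TEST` preserves (i), (ii) and the number of calls. The running time is then polynomial in $K$, $1/\epsilon$, $L$, $\tau$ and the largest absolute reward observed.*

The instance enters (ii) only through $T^\star$.

**Corollary 1.** *Let $\epsilon$ be the largest power of $1/2$ not exceeding $\min\{1/100,1/\ln(e+L)\}$. Then $\mathbb E[\tau]/L\to T^\star$ as $\delta\to0$, and the expected number of calls is polynomial in $K$, $\ln(1+T^\star)$ and $\ln(e+L)$. If `TEST` is deterministic and runs with the same $\epsilon$ share their randomness, then also $\limsup_{\delta\to0}\tau/L\le T^\star$ almost surely.*

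**Proof sketch.** Appendix C contains the full proofs. There are two kinds of batches.

*Wrong candidate.* If $i\ne i^\star$, the upper confidence bounds on $i\setminus i^\star$ form a challenger of $i^\star$. Evaluating (1) at an optimal allocation $\omega^\star$ gives $1/T^\star\lesssim\sum_{k\in i}\omega^\star_k/N_k$, up to logarithms. Every arm of $i$ is sampled at rate at least $\epsilon$, and $\|\omega^\star\|_1\le D$. These batches therefore last $\tilde O(DT^\star/\epsilon)$ rounds in total.

*Correct candidate.* By optimism, each round adds about $1/T^\star$ to the cost of every challenger. The bonuses of a fixed challenger account for only $\tilde O(D/\epsilon)$ of the total. The rest is evidence against that challenger, and `OBS` stops when it reaches about $L$.

### 4.3 Optimality of the remainder

**Theorem 5.** *For every positive multiple $D$ of $4$ and every $T^\star\ge4$, there is a Bernoulli instance with these parameters and $K=5D/4$, satisfying Assumptions 1 and 2, with the following property. Every $\delta$-PAC algorithm for Bernoulli rewards with $L\ge6$ has*
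$$\mathbb E[\tau]\ge T^\star\big(L+\tfrac1{100}\sqrt{DL}-D\big).$$
*In particular, if $\epsilon\le10^{-5}$ and $L=D/(200\epsilon)^2$, then $\mathbb E[\tau]\ge(1+\epsilon)T^\star L+10^{-5}DT^\star/\epsilon$.*

The proof is in Appendix D. On these instances, the remainder in Theorem 4 is tight up to $\Lambda^3$, jointly in $D$, $T^\star$ and $\epsilon$.

## 5 Related Work

The closest work is [TWPL23]. Before it, CombGame [JMKK21] attained $T^\star$ asymptotically for sub-Gaussian exponential families. Its best response enumerates the neighbours of the candidate, of which there may be exponentially many.

For Gaussian arms sampled one at a time, Chen et al. [CGL+17] obtained $O(T^\star L)+\tilde O(T^\star\ln|\mathcal X|)$ samples, and showed that the factor $\ln|\mathcal X|$ can be necessary. They did not attain the exact constant. The use of Assumption 3 in pure exploration is theirs, and builds on [PY00]. Peace [KJKJ20] is oracle-efficient, with guarantees in terms of Gaussian widths, but is not asymptotically optimal. Budgeted maximization was used for regret minimization in [CCG21].

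For unstructured bandits, nonparametric rewards are studied in [AJG20] and unknown variances in [JDK23]. Optimal asymptotic rates in general models are studied in [DS26], and non-asymptotic bounds for a Bernoulli Top Two rule in [ND26]. For Gaussian arms with $D=1$, the gap-entropy results [AKL26, YZZ26] are sharper than ours in logarithmic factors, but hold up to multiplicative constants.

Several of our ingredients are borrowed. Optimistic allocations, and the device of discarding an initial period in the analysis, come from [DKM19]. A UCB candidate appears in [JD23]. Rounding a budget and running a dynamic program is standard for constrained paths [Has92]. The clique formula in Appendix E is a form of the regularized Motzkin–Straus identity [Bom97].

## 6 Conclusion

On the standard combinatorial action sets, the exact constant $T^\star$ is attainable in polynomial time for bounded rewards, with a remainder that is worst-case optimal up to logarithms. The same upper bound holds for Gaussian rewards with known or unknown variances. We have not optimized the large exponents in the running time, and we do not know whether the factor $1/\epsilon$ is necessary in the Gaussian models. A characterization of the action sets that admit an efficient optimal learner also remains open.

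## References

- [AJG20] S. Agrawal, S. Juneja, P. Glynn. Optimal δ-correct best-arm selection for heavy-tailed distributions. ALT, 2020.
- [AKL26] P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
- [Bom97] I. Bomze. Evolution towards the maximum clique. J. Global Optim., 1997.
- [CCG21] T. Cuvelier, R. Combes, E. Gourdin. Asymptotically optimal strategies for combinatorial semi-bandits in polynomial time. ALT, 2021.
- [CGL+17] L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT, 2017.
- [CO96] T. Cover, E. Ordentlich. Universal portfolios with side information. IEEE Trans. Inf. Theory, 1996.
- [CT06] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed., 2006.
- [DKM19] R. Degenne, W. Koolen, P. Ménard. Non-asymptotic pure exploration by solving games. NeurIPS, 2019.
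- [DS26] R. Degenne, G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
- [GK16] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
- [Has92] R. Hassin. Approximation schemes for the restricted shortest path problem. Math. Oper. Res., 1992.
- [HT10] J. Honda, A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. COLT, 2010.
- [Jag13] M. Jaggi. Revisiting Frank-Wolfe. ICML, 2013.
- [JD23] M. Jourdan, R. Degenne. Non-asymptotic analysis of a UCB-based Top Two algorithm. NeurIPS, 2023.
- [JDK23] M. Jourdan, R. Degenne, E. Kaufmann. Dealing with unknown variances in best-arm identification. ALT, 2023.
- [JMKK21] M. Jourdan, M. Mutný, J. Kirschner, A. Krause. Efficient pure exploration for combinatorial bandits with semi-bandit feedback. ALT, 2021.
- [KCG16] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
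- [KJKJ20] J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound. NeurIPS, 2020.
- [LM00] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.
- [MVV87] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. Combinatorica, 1987.
- [ND26] N. Nguyen, T. Q. Dam. Sharp non-asymptotic analysis of the penalized challenger in β-EB-TCI for Bernoulli bandits. arXiv:2610.01951.
- [Pic76] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. Management Sci., 1976.
- [PY00] C. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. FOCS, 2000.
- [Sch03] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*, 2003.
- [SS12] S. Shalev-Shwartz. Online learning and online convex optimization. Found. Trends Mach. Learn., 2012.
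- [TWPL23] R.-C. Tzeng, P.-A. Wang, A. Proutiere, C.-J. Lu. Closing the computational-statistical gap in best arm identification for combinatorial semi-bandits. NeurIPS, 2023.
- [YG80] M. Yannakakis, F. Gavril. Edge dominating sets in graphs. SIAM J. Appl. Math., 1980.
- [YZZ26] J. Yao, J. Zhao, X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.

## A Results related to the reward models

We drop the index $k$.

### A.1 Lemma 1 for Gaussian rewards

We have $d(\mathcal N(\mu,\sigma^2),m)=\phi((m-\mu)/\sigma)^2$. In (G), $\phi(y)=|y|/\sqrt2$ and $\hat\sigma=\sigma=1$. In (V), $\phi(y)=\sqrt{\frac12\ln(1+y^2)}$.

*(a)* In (G), the expectation is $\mathbb Ee^{(1-2/n)Z^2/2}=\sqrt{n/2}$, with $Z$ standard normal. In (V), the variable $(\hat\mu-\mu)/\hat\sigma$ has density $c_n(1+y^2)^{-n/2}$, where
$$c_n=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}\le\sqrt{\frac n{2\pi}}.$$
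The expectation is therefore $c_n\int(1+y^2)^{-1}dy=\pi c_n\le n+1$.

*(b)* Let $r=\sqrt{\ell/n}\le1/5$. By [LM00, Lemma 1], a $\chi^2_j$ variable lies in $[j-2\sqrt{j\ell},\,j+2\sqrt{j\ell}+2\ell]$ with probability at least $1-2e^{-\ell}$. Adding the Gaussian tail bound, with probability at least $1-4e^{-\ell}$ we have
$$|\hat\mu-\mu|/\sigma\le\sqrt2\,r,\qquad|\hat\sigma^2/\sigma^2-1|\le2.4r.$$
The second bound implies $|\ln(\hat\sigma/\sigma)|\le2.4r$.

In (V), the inequality $\ln(1+y^2)\ge y^2/(1+y^2)$ gives $|\phi'(y)|\le(2+2y^2)^{-1/2}$ for $y\ne0$. So $\phi$ is $2^{-1/2}$-Lipschitz both in $y$ and in $\ln|y|$. In both models, it follows that for all $m$,
$$\Big|\sqrt{d(\hat P,m)}-\sqrt{d(m)}\Big|\le3r.$$
Hence $|d(\hat P,m)-d(m)|\le6r\sqrt{d(m)}+9r^2\le\rho\,d(m)/2+23r^2/\rho$. The factor $1-2/n$ adds an error of at most $2d(m)/n\le\rho\,d(m)/2$. Since $23\ell\le4\ell^2$, (2) follows. ∎

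### A.2 Lemmas 1 and 2 for bounded rewards

The function $d(P,\cdot)$ is convex on $[0,1]$, because $\mathrm{KL}$ and $\mathcal D$ are convex. For $m\in(0,1)$, the dual formula of [HT10], applied on both sides of the mean, reads
$$d(P,m)=\max_{a\in[0,1]}\mathbb E_P\ln f_a(Y),\qquad f_a(y)=\frac{ay}m+\frac{(1-a)(1-y)}{1-m}.\tag{5}$$
Note that $f_m\equiv1$ and $f_a\le1/\min\{m,1-m\}$. We also use the bound of [CO96]:
$$\max_a\prod_{s=1}^nf_a(Y_s)\le(n+1)\int_0^1\prod_{s=1}^nf_a(Y_s)\,da.\tag{6}$$
It holds because the product is a nonnegative combination of the monomials $a^j(1-a)^{n-j}$. Each monomial is at most $\binom nj^{-1}$, which is $n+1$ times its integral.

**Proof of Lemma 1(a).** If $\mu\in\{0,1\}$, then $\hat d_n(\mu)=0$ almost surely. Otherwise take expectations in (6) with $m=\mu$, using $\mathbb Ef_a(Y)=1$. ∎

**Proof of Lemma 1(b).** Let $a^\star$ attain (5) for the true law, and put $Z=\ln f_{a^\star}(Y)$. Log-optimality gives $\mathbb E[f_a(Y)/f_{a^\star}(Y)]\le1$ for all $a$ [CT06, Theorem 16.2.2]. Therefore
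$$\mathbb EZ=d(m),\qquad\mathbb Ee^{-Z}\le1,\qquad Z\le\ell.$$

Let $\psi(y)=e^y-1-y$, so that $\mathbb E\psi(-Z)\le d(m)$. For $|s|\le1/\ell$, we claim that $\psi(sZ)\le3\ell s^2\psi(-Z)$.

- If $Z\le0$, the power series gives $\psi(sZ)\le s^2\psi(|Z|)$.
- If $0\le Z\le\ell$, then $\psi(sZ)\le s^2Z^2$ and $\psi(-Z)\ge Z^2/(2+Z)\ge Z^2/(3\ell)$.

Thus $\ln\mathbb Ee^{s(Z-d(m))}\le3\ell s^2d(m)$. Apply Chernoff's bound with $s=\pm\rho/(3\ell)$ to the sample mean $\bar Z$. With probability at least $1-2e^{-\ell}$,
$$|\bar Z-d(m)|\le\rho\,d(m)+\frac{3\ell^2}{\rho n}.$$

By (5), $\hat d_n(m)\ge\bar Z$. By (6) and log-optimality, $\mathbb Ee^{n(\hat d_n(m)-\bar Z)}\le n+1\le e^\ell$. So $\hat d_n(m)\le\bar Z+2\ell/n$ with probability at least $1-e^{-\ell}$. Together these bounds give (2). ∎

**Proof of Lemma 2.** Since $x\setminus i\ne\emptyset$, we have $\langle z,x-i\rangle\ge\frac12-\frac14$. By (5), $d(P,z_k)\le\ln(8K)$. Convexity of $d(P,\cdot)$ gives the second claim. ∎

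## B Results related to `TEST` and `DESIGN`

### B.1 Proof of Theorem 3

Observe that $\langle\lambda,x-i\rangle=\sum_{k\in x\oplus i}s_k\lambda_k$.

*(a)* Suppose a challenger has cost at most $\theta$. Set $a_k=\lceil\omega_kg_k(\lambda_k)/q\rceil\ge1$ on $x\oplus i$, and $a_k=0$ elsewhere. The integer $\|a\|_1$ is at most $\theta/q+2D$, hence at most $Q$. Also $v_k(a_k)\ge s_k\lambda_k$ on $x\oplus i$. So (4) holds, and `TEST` does not return `CLEAR`.

*(b)* Take $x$ as in (4), and let $\lambda_k=s_kv_k(a_k)$ on $x\oplus i$, with arbitrary values elsewhere. This is the required challenger. Moreover, $\langle\omega,h\rangle\le Qq\le(1+\epsilon)\theta$.

*(c)* Consider the nonempty sets $x\oplus i$, and the nonempty label sets of simple cycles of $G_i$. By Assumption 2 and Farkas' lemma, the indicator vectors of these two families generate the same cone. So each member $S$ of one family is a positive combination of members of the other, all contained in $S$. If $S$ has nonnegative total weight, then so does one of these subsets.

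It therefore suffices to find a labelled simple cycle, with levels on its labels, whose total level is at most $Q$ and whose total value $\sum v_k(a_k)$ is nonnegative. Such a cycle exists exactly when the budgeted problem has a solution, and its levels are a solution.

Build a graph on the pairs $(y,c)$, where $y$ is a node of $G_i$ and $0\le c\le Q$. An unlabelled arc keeps $c$ and has length $0$. An arc labelled $k$ may increase $c$ by any $a\ge1$ with $v_k(a)$ finite, and then has length $v_k(a)$. All cycles in this graph have length $0$. Bellman–Ford thus finds the longest paths from $(y,0)$ to $(y,c)$ for all $y$ and all $c\ge1$.

A cycle of the desired kind gives such a path of nonnegative length. Conversely, such a path projects to a closed walk in $G_i$ with at least one label. Decompose the walk into simple cycles. One of the labelled cycles has nonnegative value, and its total level is at most $Q$. ∎

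### B.2 Proof of Proposition 2

Fix a threshold $\theta$. Put $\kappa=2K/\epsilon$, $\eta=\epsilon/(2\kappa^2)$ and $M=\lceil2K\kappa^2/\epsilon^2\rceil$. For $s=1,\dots,M$:

1. Compute $y_s\in\Sigma$ within Euclidean distance $\epsilon/\kappa$ of the projection $\bar y_s$ of $\eta\sum_{s'<s}h_{s'}$ onto $\Sigma$.
2. Call `TEST` at $\omega_s=(1-\epsilon)y_s+\epsilon\omega^0$ with threshold $\theta$. If it returns `CLEAR`, declare success with $\omega_s$. Otherwise let $h_s$ be its output divided by $\theta$.

After $j$ Frank–Wolfe steps, the squared distance to the projection is at most $4K/(j+2)$, by [Jag13, Theorem 1] and strong convexity. So step 1 takes $O(K^3/\epsilon^4)$ calls to `LM` and produces an explicit mixture.

Suppose there is no success. We have $\omega_s\ge\epsilon/K$ coordinatewise and $\langle\omega_s,h_s\rangle\le1+\epsilon$. Hence $\|h_s\|_2\le\|h_s\|_1\le\kappa$, and
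$$\langle\bar y_s,h_s\rangle\le\frac{1+\epsilon}{1-\epsilon}+\epsilon\le1+4\epsilon.$$
The points $\bar y_s$ are the Follow-the-Regularized-Leader iterates for the regularizer $\|y\|_2^2/(2\eta)$. Their regret is at most $K/(2\eta)+\eta M\kappa^2\le\epsilon M$ [SS12, Theorem 2.11]. This bound is deterministic, so $h_s$ may depend on $y_s$. For every $\omega\in\Sigma$, we obtain
$$U(\omega)\le\frac\theta M\sum_s\langle\omega,h_s\rangle\le(1+5\epsilon)\theta.$$

`DESIGN` starts from $\omega^0$, which satisfies $U(\omega^0)\ge\theta_0:=1/(K\|N\|_\infty)$. It tries $\theta=(1+\epsilon)^j\theta_0$ for $j=1,2,\dots$, until a threshold fails or exceeds $\bar\theta$. It returns the last successful allocation, or $\omega^0$ if there is none. The approximation ratio is at most $(1+\epsilon)(1+5\epsilon)\le1+7\epsilon$. There are $O(R/\epsilon)$ thresholds. ∎

### B.3 Action sets satisfying Assumption 2

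*Flows.* Take a polynomial-size network with integer supplies and arc bounds, in which the arms are designated arcs with bounds $[0,1]$. The actions are the restrictions of feasible integer flows to those arcs. Let $G_i$ be the residual graph of a flow extending $i$. Each arm has exactly one residual arc, which it labels. Augmenting along a simple cycle gives a feasible flow, and every feasible flow differs from the current one by a sum of residual cycles. This gives the criterion.

*Common bases of two matroids.* Take the arms as nodes. For $k\in i$ and $k'\notin i$, draw $k\to k'$ if $i-k+k'$ is a base of the first matroid, and $k'\to k$ if it is a base of the second. By [Sch03, Theorem 41.5], $i$ maximizes $\langle w,\cdot\rangle$ if and only if no cycle has $\sum s_kw_k>0$. Split each node into a labelled arc. Only independence oracles are needed.

*Decision diagrams.* Suppose the actions are the source–sink paths of a polynomial-size acyclic graph. Each arc assigns a value to one coordinate, and each path assigns every coordinate once. Label an arc by $k$ if it assigns $1-i_k$ to coordinate $k$, and add an unlabelled arc from sink to source. The label sets of the cycles are exactly the sets $x\oplus i$.

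### B.4 `TEST` under Assumption 3

Work in model (G) or (B). A challenger of cost at most $\theta$ can be given a margin $\langle\lambda,x-i\rangle\ge\gamma$ at extra cost at most $\epsilon\theta/3$:

- In (B), use Lemma 2 with $\xi=\min\{1,\epsilon\theta/(3\|\omega\|_1\ln(8K))\}$ and $\gamma=\xi/4$.
- In (G), move one coordinate $k\in x\oplus i$ by $s_k\gamma$, where $\gamma=(\epsilon/9)\sqrt{\theta/\|\omega\|_1}$. The extra cost is at most $\gamma\sqrt{2\omega_k\theta}+\omega_k\gamma^2/2$.

Build the table $v_k(a)$ with $(\epsilon/3,(1+\epsilon/3)\theta)$ in place of $(\epsilon,\theta)$. Any solution still satisfies Theorem 3(b). If some challenger has cost at most $\theta$, there is a solution whose sum in (4) is at least $\gamma$.

Since $g_k$ is convex, $v_k$ is nondecreasing and concave where it is finite. Start each arm at its smallest level with finite value. If it has none, fix its level at $Q+1$ and its value at $0$. Raise the other levels to $Q$ one unit at a time, always choosing the largest available increment of value. This produces a chain of at most $KQ+1$ level vectors.

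Restricted to any set $S$ of arms, this chain is the greedy algorithm for a separable concave objective. So the last vector with $\sum_{k\in S}a_k\le Q$ maximizes the value on $S$ within the budget. It suffices to examine the vectors in the chain.

For each of them, let $\tilde v_k=\lfloor Kv_k(a_k)/\gamma\rfloor$. Look for an action with
$$1\le\sum_{k\in x\oplus i}a_k\le Q,\qquad\sum_{k\in x\oplus i}\tilde v_k\ge0.$$
Any such action gives a solution, by restricting $a$ to $x\oplus i$. An action within the budget whose value is at least $\gamma$ satisfies these conditions.

Put $w_k=s_k\big(a_k+(K(Q+1)+1)\tilde v_k\big)$. The integer $\langle w,x-i\rangle$ determines both sums. Querying Assumption 3 for all possible targets therefore finds a suitable action with probability at least $1/2$, if one exists. The only possible error is a false `CLEAR`, and repetition makes it exponentially unlikely. The time per repetition is polynomial in $K$, $1/\epsilon$ and $\|\tilde v\|_\infty$. ∎

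## C Analysis of `OBS`

A subscript $j$ denotes values during steps 2–4 of batch $j$, and $n_j$ is the length of its step 5. Let $\bar t$ be the clock at stopping, with $\bar t=\infty$ if `OBS` never stops.

By step 2 of batch $j$, at most $t_j-t_1+K(\ell_j/\epsilon+2)$ rounds have been played. Since $t_j\ge t_1\ge K/\epsilon\ge200$, we get
$$N_{jk}+1\le t_j(1+16\ln t_j)\le t_j^2,\qquad n_j\le2\epsilon t_j,\qquad\tau\le\bar t+\frac{16K}\epsilon\ln\bar t.\tag{7}$$

### C.1 $\delta$-correctness (Theorem 4(i))

Suppose `OBS` outputs $i\ne i^\star$, and let $S=i\oplus i^\star$. The pair $(i^\star,\mu)$ is a challenger of $i$, and $|S|\le2D$. Theorem 3(a) gives
$$\sum_{k\in S}N_k\hat d_{k,N_k}(\mu_k)\ge L+Db\ge L+\ln(2|\mathcal X|)+3\sum_{k\in S}\ln(N_k+1).$$
The second inequality uses (7), $|\mathcal X|\le(K+1)^D$ and $b\ge14\ln t$.

Fix $i$ and deterministic values of the counts $(N_k)_{k\in S}$. By independence, Lemma 1(a) and Markov's inequality, the leftmost sum reaches the rightmost expression with probability at most
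$$\frac{\delta}{2|\mathcal X|}\prod_{k\in S}(N_k+1)^{-2}.$$
Summing over the counts and over $i$ bounds the error probability by $\delta/2$. Almost sure termination follows from (ii). ∎

### C.2 Non-asymptotic sample complexity (Theorem 4(ii))

**Good events.** Fix an integer $T\ge t_1$. Put $\ell_*=8\ln T\ge42$ and $\zeta=\ell_*/T^2$. Let $\mathcal G=\mathbb R$ in (G) and (V), and $\mathcal G=T^{-3}\mathbb Z\cap(0,1)$ in (B).

Every challenger $(x,\lambda)$ has a *companion* challenger $(x,\lambda')$ with $\lambda'\in\mathcal G^K$ and
$$d_k(\lambda'_k)\le d_k(\lambda_k)+\zeta,\qquad\hat d_{k,n}(\lambda'_k)\le\hat d_{k,n}(\lambda_k)+\zeta\quad\text{for all }k,n.\tag{8}$$
In the Gaussian models, take $\lambda'=\lambda$. In (B), apply Lemma 2 with $\xi=T^{-2}$. As $z_k$ varies, $\lambda'_k$ covers an interval of length at least $T^{-2}/(8K)\ge T^{-3}$, so it can be placed in $\mathcal G$.

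Let $\mathcal E_T$ be the event that the following hold for all $k$ and all integers $n\in[\ell_*/\epsilon,T^2-1]$:

1. $n\hat d_{k,n}(\mu_k)\le\ell_*$.
2. Inequality (2) holds with $\ell=\ell_*$, for all $m\in\mathcal G$ and $\rho\in\{\epsilon,1/2\}$.
3. At every batch $j$, arm $k$ has at least $(1-\epsilon)(W_{jk}-1)-\ell_*/\epsilon$ samples from rounds outside sweeps.

By Lemma 1, the first two conditions fail with probability at most $KT^{-4}$ and $8KT^{-3}$, respectively. For the third, a Bernoulli variable $X$ with mean $p$ satisfies $\mathbb Ee^{\epsilon(1-\epsilon)p-\epsilon X}\le1$. Ville's inequality then bounds the failure probability by $KT^{-8}$. Since $T\ge100K$, we have $\mathbb P[\mathcal E_T^c]\le T^{-2}/2$.

Assume from now on that $\mathcal E_T$ holds and $\bar t>T$. Let $\mathcal J=\{j:\sqrt T\le t_j\le T\}$. None of these batches stops, so (7) gives
$$T-t_1-2\sqrt T\le\sum_{j\in\mathcal J}n_j\le2T.\tag{9}$$
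For $j\in\mathcal J$, we have $\ell_*\le\ell_j\le2\ell_*$ and $\ell_*/\epsilon\le N_{jk}\le T^2-1$. The sweeps and condition 3 also give $N_{jk}\ge(1-\epsilon)W_{jk}$.

Step 5 ensures $n_jp_{jk}\le W_{jk}+1\le2W_{jk}$. Using $y\le2\ln(1+y)$ on $[0,2]$ and telescoping, we obtain for every $k$
$$\sum_{j\in\mathcal J}\frac{n_jp_{jk}}{N_{jk}}\le\frac{2\ln(2T)}{1-\epsilon}\le\ell_*.\tag{10}$$

Let $\omega^\star$ attain (1). It exists because $F$ is upper semicontinuous.

**Step 1: batches with $i_j\ne i^\star$.** Let $j\in\mathcal J$ be such a batch. Condition 1 gives $u_j\ge\mu$. Set $\lambda_k=u_{jk}$ on $i_j\setminus i^\star$, and $\lambda_k=\mu_k$ elsewhere. Then
$$\langle\lambda,i_j-i^\star\rangle\ge\langle u_j,i_j-i^\star\rangle\ge0,$$
so $(i_j,\lambda)$ is a challenger of $i^\star$. Consider its companion.

On $i^\star\setminus i_j$, (8) gives $d_k(\lambda'_k)\le\zeta$. On $i_j\setminus i^\star$, it gives $\hat d_{k,N_{jk}}(\lambda'_k)\le3\ell_*/N_{jk}$. Condition 2 with $\rho=1/2$ then yields $d_k(\lambda'_k)\le17\ell_*^2/N_{jk}$ on that set. Since $p_{jk}\ge\epsilon$ for $k\in i_j$, (1) implies
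$$\frac1{T^\star}\le\frac{17\ell_*^2}\epsilon\sum_k\omega_k^\star\frac{p_{jk}}{N_{jk}}+D\zeta.$$
Multiply by $n_j$ and sum. By (9), (10) and $\|\omega^\star\|_1\le D$,
$$\sum_{j\in\mathcal J:\,i_j\ne i^\star}n_j\le\frac{18DT^\star\ell_*^3}\epsilon.\tag{11}$$

**Step 2: batches with $i_j=i^\star$.** Take any challenger of $i^\star$ and its companion. By (8), condition 2 with $\rho=\epsilon$, and $5\ell_*^2/\epsilon\le b_j\le20\ell_*^2/\epsilon$, every $j\in\mathcal J$ satisfies
$$g_{jk}(\lambda_k)\ge(1-\epsilon)d_k(\lambda'_k),\qquad g_{jk}(\lambda'_k)\le(1+\epsilon)d_k(\lambda'_k)+\frac{24\ell_*^2}{\epsilon N_{jk}}.\tag{12}$$
If $i_j=i^\star$, the first inequality gives $U_j(\omega^\star)\ge(1-\epsilon)/T^\star$. By Proposition 2,
$$U_j(p_j)\ge(1-\epsilon)U_j(\omega_j)\ge\frac{(1-\epsilon)^2}{(1+7\epsilon)T^\star}.\tag{13}$$

Let $J$ be the last batch of $\mathcal J$ with the correct candidate, and let $\mathcal J'$ be the earlier such batches. If there is none, this step contributes nothing.

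The stopping test failed in batch $J$. By Theorem 3(b), some challenger $(x,\lambda)$ of $i^\star$ has
$$\sum_{k\in S}N_{Jk}\,g_{Jk}(\lambda_k)\le(1+\epsilon)\beta_J,\qquad S=x\oplus i^\star.$$
By (12) and $N_{Jk}\ge(1-\epsilon)W_{Jk}$, its companion satisfies
$$\sum_{k\in S}W_{Jk}\,d_k(\lambda'_k)\le\frac{1+\epsilon}{(1-\epsilon)^2}\beta_J.$$
This companion is a challenger in every batch of $\mathcal J'$. Using (12), (10), $|S|\le2D$ and $\sum_{j\in\mathcal J'}n_jp_{jk}\le W_{Jk}$, we get
$$\sum_{j\in\mathcal J'}n_jU_j(p_j)\le\sum_{j\in\mathcal J'}\sum_{k\in S}n_jp_{jk}\,g_{jk}(\lambda'_k)\le\frac{(1+\epsilon)^2}{(1-\epsilon)^2}\beta_J+\frac{48D\ell_*^3}\epsilon.$$

Now $\beta_J\le L+2D\ell_*^3/\epsilon$ and $n_J\le2\epsilon T$. Also $(1+7\epsilon)(1+\epsilon)^2(1-\epsilon)^{-4}\le1+14\epsilon$. With (13), this gives
$$\sum_{j\in\mathcal J:\,i_j=i^\star}n_j\le2\epsilon T+(1+14\epsilon)T^\star\Big(L+\frac{50D\ell_*^3}\epsilon\Big).\tag{14}$$

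**Step 3: conclusion.** Combining (9), (11) and (14),
$$(1-2\epsilon)T\le(1+14\epsilon)T^\star L+\frac{75DT^\star\ell_*^3}\epsilon+t_1+2\sqrt T.$$
We have $2\sqrt T\le\epsilon T+1/\epsilon$. For $a>0$, we also have $a\ln^3T\le\epsilon T+Ca\ln^3(e+a/\epsilon)$, because $a\ln^3T>\epsilon T$ forces $T\le C(a/\epsilon)^2$. Therefore
$$T\le T_0:=(1+19\epsilon)T^\star L+\frac C\epsilon(DT^\star\Lambda^3+K),$$
where we may assume $T_0\ge t_1$.

So for every integer $T>T_0$, the event $\mathcal E_T$ implies $\bar t\le T$. Summing the tail probabilities gives $\mathbb E[\bar t]\le T_0+2$. Finally, (7) gives $\tau\le(1+\epsilon)\bar t+CK\Lambda/\epsilon$, which proves (ii). ∎

### C.3 Computational complexity (Theorem 4(iii) and (iv))

Each completed batch multiplies $t$ by at least $1+\epsilon$ or at least doubles some $W_k$. Since $1\le W_k\le t$, there are $O((K+1/\epsilon)\ln\bar t)$ batches. By Proposition 2 and (7), each makes $O(K^6\epsilon^{-9}\ln(\bar t+L))$ calls. The function $\ln^2$ is concave on $[e,\infty)$, so Jensen's inequality and Theorem 3(c) give (iii).

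For (iv), use the `TEST` of Appendix B.4. The number of calls in a batch has a known bound, polynomial in $t$ and $L$. Repeat each call often enough that the batch contains a false `CLEAR` with probability at most $\delta t^{-6}$.

Clock values are distinct integers, all at least $200$. False answers therefore add at most $\delta/2$ to the error probability. Add to $\mathcal E_T$ the condition that none occurs when $t\ge\sqrt T$. This condition fails with probability at most $T^{-2}/2$, and the rest of C.2 is unchanged.

In every call, $\theta$, the $\omega_k$ and their inverses are at most polynomial in $t$ and $L$. Hence $\|\tilde v\|_\infty\le\mathrm{poly}(t,L)(1+\|\hat\mu\|_\infty)$. Since $t\le t_1+\tau$, the running time is as claimed. ∎

### C.4 Proof of Corollary 1

The statements in expectation follow from Theorem 4 and the lower bound.

With a deterministic `TEST`, any threshold above $\sup_\Sigma U$ fails, so the cap $2\beta$ does not affect the output of `DESIGN`. For fixed $\epsilon$, all runs are thus initial segments of a single run that never stops. Define $\mathcal E_T$ on that run.

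The sum of $\sum_{T\ge K/\epsilon}T^{-2}$ over dyadic $\epsilon$ is finite. By the Borel–Cantelli lemma, almost surely all the events $\mathcal E_T$ hold once $\epsilon$ is small enough. Then $\bar t\le T_0+1$, and (7) gives $\limsup\tau/L\le T^\star$. ∎

## D Sample complexity lower bound (Theorem 5)

**The instance.** Let $n=D/2$. Take $n$ pairs of Bernoulli arms with mean $p\in(1/2,3/4]$, and $n/2$ extra arms with mean $1$. The action $i^\star$ consists of all paired arms. For each $\sigma\in\{1,2\}^n$, the action $x^\sigma$ drops arm $\sigma_j$ from each pair $j$ and adds all extra arms. This action set satisfies Assumption 1 and has a decision diagram of linear size.

A challenger must bring the average mean of the dropped arms to at most $1/2$. By convexity, $F(i^\star)\ge n\,\mathsf{kl}(p,1/2)$. Letting the dropped means tend to $1/2$ and the extra means tend to $1$ shows that $F\le n\,\mathsf{kl}(p,1/2)$ on $\Sigma$. Thus
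$$1/T^\star=n\,\mathsf{kl}(p,1/2),$$
and every $T^\star\ge4$ is obtained for some $p$.

**A mixture of alternatives.** Assume $\mathbb E[\tau]<\infty$. Reveal every arm in every round, which can only help the learner. For $r\in(0,1/2)$, let $\mathbb P_\sigma$ give mean $r$ to the arms dropped by $x^\sigma$. Under $\mathbb P_\sigma$, the unique best action is $x^\sigma$. Let $\bar{\mathbb P}$ be the uniform mixture of these measures, so that $\bar{\mathbb P}[\hat\imath=i^\star]\le\delta$.

Let $R_{j1},R_{j2}$ be the log-likelihood ratios of $p$ against $r$ for pair $j$ at time $\tau$. The mixture factorizes over pairs, so
$$\ln\frac{d\mathbb P}{d\bar{\mathbb P}}=-\sum_j\ln\frac{e^{-R_{j1}}+e^{-R_{j2}}}2\le\sum_j\Big(\frac{R_{j1}+R_{j2}}2-\frac{|R_{j1}-R_{j2}|}2+\ln2\Big).$$
By data processing, the left side has expectation at least $\mathsf{kl}(\delta,1-\delta)\ge L-1$.

Let $S_j(t)$ be the difference between the two reward sums of pair $j$, and let $\gamma=\ln\frac p{1-p}$. Apply Wald's identity and let $r\uparrow1/2$:
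$$\frac{\mathbb E[\tau]}{T^\star}\ge L-1-n\ln2+\frac\gamma2\sum_j\mathbb E|S_j(\tau)|.\tag{15}$$
Here $\gamma^2\ge16(p-1/2)^2\ge4\,\mathsf{kl}(p,1/2)=4/(nT^\star)$.

**The fluctuation term.** Let $t_0=\lceil T^\star L/10\rceil$. As $r\uparrow1/2$, the divergence from $\mathbb P$ to $\mathbb P_\sigma$ over the first $t_0-1$ rounds tends to at most $L/10$. Apply $\mathsf{kl}(a,a')\ge a\ln(1/a')-\ln2$ to the event $\{\tau<t_0,\hat\imath=i^\star\}$. This gives
$$\mathbb P[\tau<t_0]\le\frac1{10}+\frac{\ln2}L+\delta\le\frac14.$$

The steps of $S_j$ are symmetric, lie in $\{-1,0,1\}$, and have variance $v=2p(1-p)\ge3/8$. Hence $\mathbb ES_j(t_0)^4\le3(t_0v)^2$, and Hölder's inequality gives $\mathbb E|S_j(t_0)|\ge\sqrt{t_0v/3}$.

The process $|S_j|$ is a submartingale with bounded increments. Optional stopping and Cauchy–Schwarz give
$$\mathbb E|S_j(\tau)|\ge\mathbb E\big[|S_j(t_0)|\mathbb 1\{\tau\ge t_0\}\big]\ge\Big(\frac1{\sqrt3}-\frac12\Big)\sqrt{t_0v}\ge0.047\sqrt{t_0}.$$
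The last term of (15) is therefore at least $0.047\sqrt{nL/10}\ge\sqrt{DL}/100$. Since $1+n\ln2\le D$, the first claim follows. The second follows by substitution. ∎

## E A linear maximization oracle is not enough

### E.1 Proof of Proposition 1

Here an algorithm is a probabilistic Turing machine that reads binary digits of the rewards.

**The action set.** Let $H=(V,E)$ be a graph with $n$ vertices and clique number $r$. Let $\Omega$ consist of the vertices and four copies of every edge. Call $Z\subseteq\Omega$ *closed* if it contains both endpoints of each of its edge copies. The arms are $\Omega\times\{0,1\}$. Each closed set $Z$ gives the action
$$(Z\times\{1\})\cup((\Omega\setminus Z)\times\{0\}).$$
All actions have the same size, and those of $\emptyset$ and $\Omega$ cover the arms. Linear maximization is a maximum-weight closure problem, solved by one minimum cut [Pic76]. So Assumption 1 holds.

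**The characteristic time.** Give mean $-1$ to the arms in $V\times\{1\}$, and mean $0$ to all others. The best action is that of $Z=\emptyset$, and $\|\mu\|_\infty=\triangle_{\min}=1$. We have
$$F(\omega)=\min_{Z\ne\emptyset\text{ closed}}\frac{|Z\cap V|^2}{2\sum_{y\in Z}(\omega_{y,0}^{-1}+\omega_{y,1}^{-1})}.$$
Since $\omega_{y,0}+\omega_{y,1}=1$, the allocation $\omega\equiv1/2$ is optimal. Let $e(S)$ be the number of edges inside $S\subseteq V$. Then
$$T^\star=8\max_{\emptyset\ne S\subseteq V}\frac{|S|+4e(S)}{|S|^2}=16-\frac8r.$$
To see the last equality, first let $|S|\le r$. The ratio is then at most $2-1/|S|$, with equality for cliques. If $|S|>r$, Turán's bound $e(S)\le(1-1/r)|S|^2/2$ makes the ratio smaller than $2-1/r$.

**The reduction.** Suppose the algorithm exists. Take $\epsilon=1/(100n^2)$, and let $\Psi$ be its polynomial remainder. Choose a dyadic $\delta$ with $L\ge(\Psi+1)/\epsilon$ and $L=\mathrm{poly}(n)$. Abort the algorithm after $1/\epsilon$ times its expected-time bound, and let $\tau'$ be the number of rounds played.

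The truncated algorithm outputs $i^\star$ with probability at least $1-2\epsilon$. Under any alternative, it does so with probability at most $\delta$. The change-of-measure inequality [KCG16, Lemma 1] therefore gives $\mathbb E[\tau']/T^\star\ge(1-2\epsilon)L-\ln2$. Hence
$$(1-3\epsilon)T^\star\le\mathbb E[\tau']/L\le(1+2\epsilon)T^\star.$$

So $\mathbb E[\tau']/L$ is within $1/n^2$ of $16-8/r$. Distinct values of this expression differ by more than $8/n^2$. The variable $\tau'$ is polynomially bounded, and the required Gaussian digits can be simulated in polynomial time with exponentially small error in total variation. Averaging polynomially many runs thus determines $r$ with high probability. This places the clique problem in $\mathsf{BPP}$. ∎

### E.2 A counterexample to [TWPL23, Lemma 3]

That lemma concerns the game
$$g(x,\alpha)=\alpha\langle\mu,i^\star-x\rangle-\frac{\alpha^2}2\sum_{k\in x\oplus i^\star}\omega_k^{-1},\qquad x\ne i^\star,$$
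in which $\alpha$ best responds to the current $x$. It asserts that, with high probability, the $x$-player has average regret $O(N^{-1/2})$ after $N$ iterations.

Take the actions $i^\star=\{1\}$, $x=\{2\}$ and $y=\{3,\dots,9\}$. Let $\mu=(2,1,0,\dots,0)$ and $\omega\equiv1/3$. Then
$$g(x,\alpha)=\alpha-3\alpha^2,\qquad g(y,\alpha)=2\alpha-12\alpha^2.$$
Both functions have maximum $1/12$, so the $x$-player loses exactly $1/12$ in every iteration. But for every $\alpha$,
$$\tfrac23g(x,\alpha)+\tfrac13g(y,\alpha)=\tfrac43\alpha-6\alpha^2\le\tfrac2{27}.$$
One fixed action therefore has average loss at most $2/27$. The average regret is at least $1/108$ for every $N$, with probability one. ∎
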